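# Optimal Numbers of Data Passes for Composite Finite-Sum Minimization with Kurdyka–Łojasiewicz Exponent below One Half

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the cost of minimizing a composite finite sum whose Kurdyka–Łojasiewicz (KL) exponent $\theta$ is below $\frac12$. We assume $N$ smooth components, a known and possibly nonconvex regularizer with bounded domain, and a global KL inequality. For $\theta\in(0,\frac12)$, let $p=(1-\theta)/\theta$. We prove that the optimal worst-case number of data passes to reach objective gap $\epsilon$ is $\log_p\ln(1/\epsilon)+\mathcal O(1)$ as $\epsilon\to0$, with leading constant exactly one. For both deterministic and randomized algorithms, our bounds are also tight in $N$ and in the condition number, up to factors depending on $\theta$. In addition, we construct a convex regularizer on the real line for which every randomized algorithm has convergence order at most $p$ per pass on some fixed instance. No semi-algebraic regularizer has this property. When the minimizer is unique, the adaptive method AEPG attains order $p$ without extrapolation, and extrapolation can lower its order to $\sqrt p$.

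## 1 Introduction

The problem studied here is

$$\min_{x\in\mathbb R^n}F(x)\triangleq f(x)+h(x),\qquad f(x)\triangleq\frac1N\sum_{i=1}^Nf_i(x),\tag{1}$$

with smooth $f_i$ and a regularizer $h$ that may be nonsmooth and nonconvex.

For this problem, Anonymous (n.d.), called the source paper below, introduces the methods AEPG and AEPG-SPIDER. Its Theorems 4.8 and 4.13 state finite termination at KL exponent $0$ and linear convergence at exponents in $(0,\frac12]$. We ask how far such guarantees can be improved below $\frac12$ by any algorithm that queries one component at a time.

**KL Convergence Rates**. The division into finite, linear and sublinear convergence goes back to Attouch & Bolte (2009). Exponents in $(0,\frac12)$ are known to permit superlinear convergence of full-gradient proximal methods. See Luque (1984) and Garrigos et al. (2023) for convex problems, and Bento et al. (2025) for nonconvex ones. These are upper bounds for particular methods. Lower bounds of order $\log\log(1/\epsilon)$ are known in a different setting, namely second-order strongly convex optimization (Arjevani et al., 2019).

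**Variance Reduction and Lower Bounds**. SPIDER (Fang et al., 2018) reduces the cost of finding stationary points by a factor $\sqrt N$, and this extends to nonconvex $h$ (Xu et al., 2019). Fatkhullin et al. (2022) use restarts to exploit global KL inequalities with exponent at least $\frac12$. The closest lower bound is that of Peng et al. (2026). They settle the randomized complexity for $h=0$ at exponent $\frac12$ and condition number at least $3$. A nonconstant smooth objective satisfies $\|\nabla f\|^2\le2L(f-f^*)$, so it cannot have a global exponent below $\frac12$. We know of no earlier tight finite-sum bound in that range.

Table 1: Results under KL conditions. The quantities $\kappa$ and $R_a$ are defined in (3).

| | Exponent | Guarantee | Lower bound |
|---|---|---|---|
| Source paper (see Remark 2.3) | $(0,\frac12]$ | linear rate | ✗ |
| Bento et al. (2025), full gradients | $(0,\frac12)$ | superlinear rate | ✗ |
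| Peng et al. (2026), $h=0$ | $\frac12$ | tight cost, logarithmic in $1/\epsilon$ | ✔ |
| This paper, deterministic | $(0,\frac12)$ | $R_1+\mathcal O(1+\kappa)$ passes | ✔ |
| This paper, randomized | $(0,\frac12)$ | $R_{\sqrt N}+\mathcal O(1+\kappa/\sqrt N)$ passes | ✔ |

**Existing Challenges**. (i) An exponent below $\frac12$ must come from $h$, which the algorithm knows. The regularizer must therefore be sharp at the solution without revealing where the solution is. (ii) An exact leading constant requires each stage of the hard instance to cost almost $N$ queries. A fixed fraction of $N$ is not enough. (iii) A matching algorithm must reduce variance at a total extra cost of $\mathcal O(N)$, however many passes it makes.

**Contributions**. Under Assumptions 2.1 and 2.2, we obtain the following results. (***i***) We give matching upper and lower bounds for every $\theta\in[0,\frac12)$. For $\theta>0$ and $\kappa\le\sqrt N$, they determine the optimal randomized number of passes up to an additive constant depending only on $\theta$ (Section 3). (***ii***) We prove that order $p$ per pass cannot be exceeded on fixed one-dimensional convex instances, and that this requires a regularizer that is not semi-algebraic (Section 4.2). (***iii***) For problems with a unique minimizer, we find the worst-case order of AEPG with and without extrapolation (Section 4.1).

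**Notations**. We write $F^*\triangleq\min F$, $X^*\triangleq\arg\min F$, and $\Gamma(x)\triangleq F(x)-F^*$. The limiting subdifferential is $\partial F$, and $\|\partial F(x)\|\triangleq\operatorname{dist}(0,\partial F(x))$. We let $\operatorname{Prox}_h(y;v)\triangleq\arg\min_x h(x)+\frac v2\|x-y\|^2$. A *pass* is $N$ queries.

## 2 The Proposed Algorithm

We work under two assumptions.

**Assumption 2.1.** *Each $f_i$ has an $L$-Lipschitz gradient on $\mathbb R^n$. The function $h$ is proper and lower semicontinuous, with bounded domain. The starting point satisfies $\Gamma(x^0)\le\Delta$.*

**Assumption 2.2.** *For some $\mu>0$ and $\theta\in[0,\frac12)$,*
$$\|\partial F(x)\|\ge\mu\,\Gamma(x)^\theta\qquad\text{whenever }0<\Gamma(x)<\infty.\tag{2}$$

**Remark 2.3.** *(i) Assumption 2.1 is the setting of the source paper. (ii) Inequality (2) is global. This strengthens our lower bounds and restricts our upper bounds. (iii) The source paper places its KL assumption on a potential that adds a term of size $\sigma\|x-x'\|^2$ to $F(x)$. If $\sigma>0$, varying $x'$ near a critical point $x$ shows that this potential has exponent at least $\frac12$. We therefore place the assumption on $F$.*

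**Definition 2.4.** *A query $(i,x)\in[N]\times\mathbb R^n$ returns $f_i(x)$ and $\nabla f_i(x)$. An algorithm knows $h$, $x^0$ and all parameters, and chooses its queries and output by arbitrary measurable rules. Let $\mathcal Q(\epsilon)$ be the least query budget that achieves $\Gamma(\hat x)\le\epsilon$ on every instance satisfying Assumptions 2.1 and 2.2, in every dimension. Randomized algorithms must succeed with probability at least $\frac23$.*

To treat both models together, we set

$$a=1\ \text{ for deterministic algorithms},\qquad a=\sqrt N\ \text{ for randomized algorithms}.$$

We also define, with $p$ and $R_a$ used only when $\theta>0$,

$$\kappa(\delta)\triangleq\frac{L\delta^{1-2\theta}}{\mu^2},\quad\kappa\triangleq\kappa(\Delta),\quad p\triangleq\frac{1-\theta}\theta,\quad R_a\triangleq\log_p\frac{\ln(e+a/\kappa(\epsilon))}{\ln(e+a/\kappa)}.\tag{3}$$

Algorithm 1 computes one full gradient and then runs the SPIDER recursion with batch sizes proportional to the step lengths. The KL inequality bounds the length of the path. That one bound controls both the variance and the number of samples.

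---

**Algorithm 1** SPIDER with a path-length budget

1. Input: a point $x^0$, a gap bound $\delta$, a target $\delta'$, and $\zeta\in(0,1)$.
2. Set $r=30\delta^{1-\theta}/\mu$, $\eta=\mu(\delta')^\theta/6$, $W=Lr/\eta$, and $g^0=\nabla f(x^0)$.
3. For $t=0,1,\dots$, repeat Steps 4–7.
4. Take $x^{t+1}\in\operatorname{Prox}_h(x^t-g^t/(4L);4L)$ and set $d^t=x^{t+1}-x^t$.
5. If $L\|d^t\|\le\eta$ or $\sum_{j\le t}\|d^j\|>r$, return $x^{t+1}$.
6. Draw a batch $\mathcal I^t$ of $b_t=\lceil W^2\|d^t\|/(\zeta r)\rceil$ independent uniform indices.
7. Set $g^{t+1}=g^t+\frac1{b_t}\sum_{i\in\mathcal I^t}(\nabla f_i(x^{t+1})-\nabla f_i(x^t))$.

---

## 3 Oracle Complexity

In this section and Appendix B, the constants $c,C>0$ and all hidden constants depend only on $\theta$, unless stated otherwise.

### 3.1 Analysis for the Upper Bound

The method has two stages. Restarts of a standard method first make $\kappa(\delta)/a$ small. Each later call to Algorithm 1 raises this ratio roughly to the power $p$, at the cost of one pass plus a summable overhead.

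The first lemma is known (Fang et al., 2018; Xu et al., 2019). We include its proof for completeness.

**Lemma 3.1.** *(Proof in Appendix B.1) From a point with gap at most $\delta$, and for any integer $T\ge1$, a budget of $N+5NT/a$ queries yields $\hat x$ with $\mathbb E\|\partial F(\hat x)\|^2\le72L\delta/T$.*

**Lemma 3.2.** *(Proof in Appendix B.2) Let $\theta>0$. Algorithm 1 makes at most $N+2W^2/\zeta+2W$ queries, where $W=180\,\kappa(\delta)(\delta/\delta')^\theta$. If $\Gamma(x^0)\le\delta$, its output has gap at most $\delta'$ with probability at least $1-\zeta$. If also $W\le1$, it draws no samples and always succeeds.*

**Theorem 3.3.** *(Proof in Appendix B.3, Upper Bound) If $\theta\in(0,\frac12)$ and $0<\epsilon<\Delta$, then*
$$\mathcal Q(\epsilon)/N\le R_a+C(1+\kappa/a).$$
*If $\theta=0$, then $\mathcal Q(0)/N\le C(1+\kappa/a)$.*

### 3.2 Analysis for the Lower Bound

The hard instance is a chain of gated levels, in the style of Carmon et al. (2020). As in Peng et al. (2026), each hidden direction is the exact average of noisy pieces held by the components.

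There are two new ingredients. First, each level lives on a known polytope with many equally sharp vertices, one of which is the solution. This gives (2) for exponents down to zero. Second, the noise grows along the chain, so that the fraction of components an algorithm can skip is summable.

**Lemma 3.4.** *(Proof in Appendix B.4, Hard Chain) There is an absolute constant $A\ge1$ with the following property. Let $1\le J\le K$, $w_1\ge\dots\ge w_K>0$, $\gamma_k>0$, $u_k\ge2$, and $E_k\triangleq\sum_{j=k}^K\gamma_jw_j$. Suppose that*
$$2E_1\le\Delta,\qquad\gamma_k\ge2\mu(2E_k)^\theta\ \ (k\ge1),\qquad Aau_k\gamma_k\le Lw_{k-1}\ \ (k\ge2).\tag{4}$$
*Then $\mathcal Q(\epsilon)\ge N\sum_{k=1}^J(1-1/u_k)$ for every $\epsilon<E_J/4$.*

**Theorem 3.5.** *(Proof in Appendix B.5, Lower Bound) If $\theta\in(0,\frac12)$ and $0<\epsilon<\Delta/16$, then*
$$\mathcal Q(\epsilon)/N\ge\max\{R_a-C,\ c(1+\kappa/a)\}.$$
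*If $\theta=0$ and $0\le\epsilon<\Delta/16$, then $\mathcal Q(\epsilon)/N\ge c(1+\kappa/a)$. In the hard instances, $F$ has exactly one critical point, and $h$ is the indicator of a polytope that may depend on $\epsilon$.*

Theorems 3.3 and 3.5 together give the following.

**Corollary 3.6.** *Let $0<\epsilon<\Delta/16$, and let $\theta\in(0,\frac12)$ in (a)–(c).*

**(a)** *The randomized complexity is $\Theta(N+\sqrt N\kappa+NR_{\sqrt N})$. The deterministic complexity is $\Theta(N+N\kappa+NR_1)$.*

**(b)** *In both models, $\mathcal Q(\epsilon)/N-\log_p\ln(1/\epsilon)$ stays bounded as $\epsilon\to0$ with the other parameters fixed.*

**(c)** *If $\kappa=1$ and $\kappa(\epsilon)\le1/N$, randomization saves exactly $\log_p\ln(e+N)+\mathcal O(1)$ passes.*

**(d)** *For $\theta=0$, exact minimization costs $\Theta(N+\sqrt NL\Delta/\mu^2)$ queries with randomization and $\Theta(N+NL\Delta/\mu^2)$ without it.*

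## 4 Convergence Rate

The instances of Theorem 3.5 may change with $\epsilon$. A convergence rate concerns one fixed instance, so it needs a separate analysis. Throughout this section, $\theta\in(0,\frac12)$ and constants may depend on the run.

### 4.1 Analysis for AEPG

AEPG obtains $x^{t+1}$ by a proximal gradient step from $y^t$ in a diagonal metric $v^t$. It then sets $y^{t+1}=x^{t+1}+\sigma^t(x^{t+1}-x^t)$, starting from $y^0=x^{-1}=x^0$. Each iteration costs one pass. We use three facts that the source paper proves under Assumption 2.1 (its Lemma 3.4, Theorem 3.5(a) and Lemma B.2(a)):

- The entries of $v^t$ stay in an interval $[\underline v,\bar v]\subset(0,\infty)$.
- The sum $\sum_t\|x^{t+1}-x^t\|^2$ is finite.
- Without extrapolation, $\sigma^t\equiv0$. With extrapolation, $\sigma^t\in[\underline\sigma,1)$ for some $\underline\sigma>0$.

**Theorem 4.1.** *(Proof in Appendix C.1) Suppose Assumptions 2.1 and 2.2 hold and $X^*=\{x^*\}$.*

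**(a)** *Without extrapolation, $\|x^t-x^*\|\le\exp(-cp^t)$ for all large $t$.*

**(b)** *With extrapolation, $\|x^t-x^*\|\le\exp(-cp^{t/2})$ for all large $t$.*

**(c)** *The order in (b) is exact. Let $f=0$, let $h(x)=\frac p{p+1}|x|^{1+1/p}$ on $[-1,1]$, and let $x^0\ne0$. With any positive extrapolation parameter, $\max\{|x^t|,|x^{t-1}|\}\ge\exp(-Cp^{t/2})$ for all $t$.*

### 4.2 Analysis for Arbitrary Algorithms

No algorithm improves on the order in Theorem 4.1(a).

**Theorem 4.2.** *(Proof in Appendix C.2, Optimal Order) For every $N$ and $\theta\in(0,\frac12)$, there are a convex function $h$ on a compact interval and a distribution of convex $1$-smooth functions $f_1,\dots,f_N$ on $\mathbb R$ with the following properties.*

**(a)** *Every instance has a unique minimizer $x^*$ and satisfies (2) with $\mu=\frac12$.*

**(b)** *For any randomized algorithm, let $\hat x^t$ be its estimate after $t$ queries. Almost surely there is a finite $C$ such that*
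$$|\hat x^t-x^*|\ge\exp(-Cp^{t/N})\qquad\text{for all }t\ge0.$$

By Fubini's theorem, each algorithm obeys this bound almost surely on some fixed instance. The regularizer is built from a Cantor set, and the next theorem shows that some such irregularity is necessary.

**Theorem 4.3.** *(Proof in Appendix C.3) For each semi-algebraic $h$ there is a finite set $Z$, depending only on $h$, that contains a minimizer of $f+h$ whenever Assumptions 2.1 and 2.2 hold.*

**Remark 4.4.** *(i) For a fixed semi-algebraic $h$, $N|Z|$ queries therefore find an exact minimizer, although $Z$ may be very large. (ii) For this reason, the polytopes in Theorem 3.5 must depend on $\epsilon$. (iii) Theorem 4.3 extends the observation of Bento et al. (2025) that exponents below $\frac12$ conflict with a Lipschitz gradient.*

## 5 Conclusions

Under a global KL inequality with exponent $\theta\in(0,\frac12)$, the best worst-case convergence order is $(1-\theta)/\theta$ per data pass. Variance reduction shortens the initial phase but leaves this order unchanged. When the minimizer is unique, AEPG without extrapolation attains the order with no knowledge of the problem constants. Our nonasymptotic upper bound does use those constants, and our estimates are not uniform as $\theta\to\frac12$.

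# Appendix

Appendix A collects three auxiliary lemmas. Appendices B and C prove the results of Sections 3 and 4.

## A Relevant Lemmas

The first two lemmas are standard, and both use Assumptions 2.1 and 2.2.

**Lemma A.1.** *For $x\in\operatorname{dom}F$, we have $\operatorname{dist}(x,X^*)\le2\Gamma(x)^{1-\theta}/\mu$.*

*Proof.* Let $G\triangleq\Gamma^{1-\theta}$, and let $z$ minimize $G+\frac\mu2\|\cdot-x\|$. Then $G(y)\ge G(z)-\frac\mu2\|y-z\|$ for all $y$. Suppose $\Gamma(z)>0$. The tangent inequality for the convex function $s\mapsto s_+^{1/(1-\theta)}$ gives
$$\Gamma(y)\ge\Gamma(z)-\lambda\|y-z\|,\qquad\lambda\triangleq\frac{\mu\Gamma(z)^\theta}{2(1-\theta)}<\mu\Gamma(z)^\theta.$$
So $z$ minimizes $F+\lambda\|\cdot-z\|$. The sum rule yields $\|\partial F(z)\|\le\lambda$, contradicting (2). Hence $z\in X^*$ and $\frac\mu2\|z-x\|\le G(x)$. ∎

**Lemma A.2.** *Let $x\in\operatorname{dom}F$, $x^+\in\operatorname{Prox}_h(x-g/(4L);4L)$, $d=x^+-x$, and $e=g-\nabla f(x)$. Then:*

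**(a)** $F(x^+)\le F(x)-\frac{3L}2\|d\|^2+\|e\|\|d\|$.

**(b)** $\|\partial F(x^+)\|\le5L\|d\|+\|e\|$.

**(c)** *If $e=0$, then $\|d\|\le3\Gamma(x)^{1-\theta}/\mu$.*

*Proof.* For every $z$,
$$h(x^+)+\langle g,d\rangle+2L\|d\|^2\le h(z)+\langle g,z-x\rangle+2L\|z-x\|^2.$$
Taking $z=x$ and using smoothness gives (a). The inclusion $-g-4Ld\in\partial h(x^+)$ gives (b). If $e=0$, smoothness applied to both sides gives $F(x^+)+\frac{3L}2\|d\|^2\le F(z)+\frac{5L}2\|z-x\|^2$. Taking $z$ to be the minimizer nearest to $x$ and applying Lemma A.1 gives (c). ∎

**Lemma A.3.** *Let $c$ be uniform on a finite subset $\mathcal C$ of the unit ball of $\mathbb R^m$. Let $\xi_1,\dots,\xi_N\sim\mathcal N(0,\tau^2I)$ be independent of each other and of $c$, with average $\bar\xi$. Define the* shares *$g_i=c+\xi_i-\bar\xi$, whose average is $c$. Any deterministic rule that adaptively reads at most $j<N$ shares guesses $c$ with probability at most*
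$$|\mathcal C|^{-1/2}\exp\Big(\frac{jN}{2(N-j)\tau^2}\Big).$$

*Proof.* We may assume that the rule reads exactly $j$ distinct shares. The observed values determine the ordered index tuple $I$. Thus the rule selects $I$ exactly when $g_I\in S_I$, where the sets $S_I$ partition $(\mathbb R^m)^j$. Given $c$, the shares are exchangeable, so for any measurable $S$,
$$\textstyle\sum_I\mathbb P(g_I\in S_I\cap S\mid c)=\mathbb P((g_1,\dots,g_j)\in S\mid c).$$
The observations therefore have the Gaussian law $P_c$ with mean $\mathbf 1\otimes c$ and covariance $\tau^2(I_j-\mathbf 1\mathbf 1^{\mathsf T}/N)\otimes I_m$.

Let $P_0$ be the centered law with this covariance. Since $\mathbf 1^{\mathsf T}(I_j-\mathbf 1\mathbf 1^{\mathsf T}/N)^{-1}\mathbf 1=jN/(N-j)$, we have
$$\mathbb E_0\big[(dP_c/dP_0)^2\big]\le M\triangleq\exp\Big(\frac{jN}{(N-j)\tau^2}\Big).$$
Let $D_c$ be the set of observations on which the rule guesses $c$. These sets are disjoint, so two applications of Cauchy–Schwarz give
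$$\frac1{|\mathcal C|}\sum_cP_c(D_c)\le\frac{\sqrt M}{|\mathcal C|}\sum_c\sqrt{P_0(D_c)}\le\sqrt{M/|\mathcal C|}.\qquad∎$$

We also fix a smooth function $\beta$ that equals $1$ on $(-\infty,1]$ and $0$ on $[4,\infty)$, and we set $\rho(y)\triangleq\beta(\|y\|^2)y$. This map is the identity on the unit ball and vanishes for $\|y\|\ge2$. The map and its first two derivatives are bounded independently of the dimension.

## B Proofs for Section 3

We write $\Lambda\triangleq\ln(e+a/\kappa)$ and $\Lambda_\epsilon\triangleq\ln(e+a/\kappa(\epsilon))$. For $\theta>0$, the identity $(1-2\theta)/\theta=p-1$ gives
$$\kappa(z^{1/\theta}\delta)=z^{p-1}\kappa(\delta).\tag{5}$$

### B.1 Proof of Lemma 3.1

Take $T$ steps of the form in Lemma A.2, with errors $e^t=g^t-\nabla f(x^t)$.

In the deterministic model, use exact gradients and return the endpoint of the shortest step. Parts (a) and (b) of Lemma A.2 give the claim at cost $NT$.

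In the randomized model, let $q=\lceil\sqrt N\rceil$. Compute a full gradient every $q$ steps, and otherwise use Step 7 of Algorithm 1 with batch size $q$. The cost is at most $N\lceil T/q\rceil+2qT\le N+5\sqrt NT$.

Let $S\triangleq\sum_t\mathbb E\|d^t\|^2$. The update after step $t$ adds at most $L^2\mathbb E\|d^t\|^2/q$ to the mean squared error, and affects at most $q$ later steps. Hence $\sum_t\mathbb E\|e^t\|^2\le L^2S$. Summing Lemma A.2(a) and using Cauchy–Schwarz gives $LS/2\le\delta$. Lemma A.2(b) then gives
$$\textstyle\sum_t\mathbb E\|\partial F(x^{t+1})\|^2\le36L^2S\le72L\delta.$$
Return a uniformly random point among $x^1,\dots,x^T$. ∎

### B.2 Proof of Lemma 3.2

**Part (a): cost.** Every step followed by sampling has length greater than $\eta/L$, and these steps have total length at most $r$. So there are at most $W$ of them, and none if $W\le1$. Their batch sizes sum to at most $W^2/\zeta+W$, and each sample costs two queries.

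**Part (b): error.** The errors $e^t=g^t-\nabla f(x^t)$, frozen at termination, form a martingale with $e^0=0$. The conditional second moments of its increments sum to at most
$$\sum_t\frac{L^2\|d^t\|^2}{b_t}\le\frac{\zeta L^2r^2}{W^2}=\zeta\eta^2.$$
By Doob's inequality, $\max_t\|e^t\|\le\eta$ with probability at least $1-\zeta$. This is certain if no sample is drawn. We work on this event.

**Part (c): length.** We adapt the argument of Attouch & Bolte (2009). Write $\Gamma_j=\Gamma(x^j)$, and suppose $L\|d^j\|>\eta$ for all $j\le t$. For these $j$, Lemma A.2 gives
$$\Gamma_j-\Gamma_{j+1}\ge\tfrac L2\|d^j\|^2>0,\qquad\|\partial F(x^{j+1})\|\le6L\|d^j\|.$$
For $1\le j\le t$, it follows that
$$\Gamma_j^{1-\theta}-\Gamma_{j+1}^{1-\theta}\overset{①}{\ge}\frac{L\|d^j\|^2}{4\Gamma_j^\theta}\overset{②}{\ge}\frac{\mu\|d^j\|^2}{24\|d^{j-1}\|}\ge\frac\mu{24}\big(2\|d^j\|-\|d^{j-1}\|\big),$$
where step ① uses concavity and $\theta<\frac12$, and step ② uses (2). Summing, and applying Lemma A.2(c) to $d^0$, gives
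$$\textstyle\sum_{j\le t}\|d^j\|\le2\|d^0\|+24\delta^{1-\theta}/\mu\le r.$$
The algorithm therefore stops at a step with $L\|d^t\|\le\eta$. There $\|\partial F(x^{t+1})\|\le6\eta=\mu(\delta')^\theta$, and (2) gives $\Gamma(x^{t+1})\le\delta'$. ∎

### B.3 Proof of Theorem 3.3

For $\theta=0$, apply Lemma 3.1 with $T=\lceil216\kappa\rceil$. By Markov's inequality, $\|\partial F(\hat x)\|<\mu$ with probability at least $\frac23$, and then $\hat x\in X^*$. In the deterministic model, a failure probability below one means certain success, here and below.

Now let $\theta>0$.

**Stage I.** Run $j=0,1,\dots$ starts from a gap bound $\delta$ with $\kappa(\delta)=2^{-j}\kappa$. Its target $\delta'$ satisfies $\kappa(\delta')=\kappa(\delta)/2$. By Lemma 3.1, (2) and Markov's inequality, it fails with probability at most
$$\frac{72L\delta}{T\mu^2(\delta')^{2\theta}}=\frac{72\cdot4^{1/(p-1)}\,2^{-j}\kappa}{T}.$$
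Choose $T=\lceil C2^{-j/2}\kappa\rceil$ so that this is at most $2^{-j/2}/24$. These probabilities sum to less than $\frac16$.

Stop at the first gap bound $\delta_1$ with $360\,\kappa(\delta_1)/a\le4^{-1/(p-1)}$. There are $\mathcal O(1+\ln(1+\kappa/a))$ runs, with total cost $\mathcal O(N+N\kappa/a)$.

**Stage II.** For $k\ge1$, define
$$z_k\triangleq180\cdot2^k\kappa(\delta_k)/a,\qquad\delta_{k+1}\triangleq z_k^{1/\theta}\delta_k.$$
Call Algorithm 1 from the current point with $(\delta,\delta',\zeta)=(\delta_k,\delta_{k+1},2^{-k}/6)$. Then $W=a2^{-k}$, so the call costs at most $N(1+14\cdot2^{-k})$. It is deterministic when $a=1$. The failure probabilities sum to at most $\frac16$.

By (5), $z_{k+1}=2z_k^p$. Hence $y_k\triangleq2^{1/(p-1)}z_k$ satisfies $y_{k+1}=y_k^p$. Since $y_1\le\min\{2^{-1/(p-1)},C\kappa/a\}$, we have $\ln(1/y_1)\ge c\Lambda$. After $K$ calls,
$$\kappa(\delta_{K+1})/a\le y_{K+1}\le\exp(-c\Lambda p^K).$$
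For some $K\le R_a+C$, the right side is at most $e^{-\Lambda_\epsilon}\le\kappa(\epsilon)/a$, so $\delta_{K+1}\le\epsilon$. Stage II costs at most $N(K+14)$. ∎

### B.4 Proof of Lemma 3.4

**Part (a): construction.** Let $m=\lceil32\ln(4K^2N)\rceil$. Let $\mathcal C\subset\{\pm1/\sqrt m\}^m$ be a maximal set with pairwise inner products at most $\frac12$. Distinct points of $\mathcal C$ are at distance at least $1$. By Hoeffding's inequality, each point excludes at most a fraction $e^{-m/8}$ of the cube, so $|\mathcal C|\ge e^{m/8}>KN$.

Put $P\triangleq\operatorname{conv}(\mathcal C\cup\{0\})$. Then
$$\langle c,c-y\rangle\ge\tfrac12\|c-y\|\qquad(c\in\mathcal C,\ y\in P).\tag{6}$$
For $y\in\mathcal C$, this holds because the left side equals $\frac12\|c-y\|^2$. It is clear for $y=0$, and it extends to $P$ by convexity.

Write $x=(x_1,\dots,x_K)$ with $x_k\in\mathbb R^m$. Let $h$ be the indicator of $\prod_kw_kP$, and let $x^0=0$. Choose $w_0\ge w_1$ large enough that the last condition of (4) also holds for $k=1$.

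The hidden data of level $k$ are a point $c_k\in\mathcal C$ and vectors $g_{k,1},\dots,g_{k,N}$ with average $c_k$. Define $\chi_0\equiv1$ and
$$\chi_k(x)\triangleq\big(1-4\|x_k/w_k-c_k\|^2\big)_+^2,$$
$$f_i(x)\triangleq-\sum_{k=1}^K\gamma_k\,\chi_{k-1}(x)\Big[w_k+w_{k-1}\big\langle g_{k,i},\rho(x_k/w_{k-1})\big\rangle\Big].\tag{7}$$
Call the data *valid* if $\|g_{k,i}\|\le9au_k$ for all $k$ and $i$.

**Part (b): valid data satisfy the assumptions.** The $k$-th term of (7) is $\gamma_kw_{k-1}$ times a function of $(x_{k-1},x_k)/w_{k-1}$. Since $w_k\le w_{k-1}$, that function has smoothness constant at most an absolute multiple of $au_k$. Terms of equal parity involve disjoint blocks. Hence $f_i$ is $A\max_k(au_k\gamma_k/w_{k-1})$-smooth for an absolute constant $A$. By (4), it is $L$-smooth.

On $\operatorname{dom}h$,
$$F(x)=-\sum_k\gamma_k\chi_{k-1}(x)\big[w_k+\langle c_k,x_k\rangle\big],$$
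and the $k$-th bracket lies in $[0,2w_k]$. So $x^*=(w_kc_k)_k$ minimizes every term, and $\Gamma\le2E_1\le\Delta$ on the domain.

Let $x\ne x^*$ be feasible, and let $k$ be the first index with $x_k\ne w_kc_k$. Then $\chi_{k-1}(x)=1$ and $\Gamma(x)\le2E_k$. Move block $k$ in the feasible direction $d=w_kc_k-x_k$. By (6), term $k$ has directional derivative at most $-\gamma_k\|d\|/2$. Term $k+1$, if present, does not increase, because $\chi_k$ does not decrease. No other term changes. Normal vectors have nonpositive inner product with feasible directions, so
$$\|\partial F(x)\|\ge\gamma_k/2\ge\mu(2E_k)^\theta\ge\mu\Gamma(x)^\theta.$$
This proves (2) and shows that $x^*$ is the only critical point.

Finally, suppose $x$ is feasible and $\chi_k(x)=0$ for all $k\ge J$. Then (6) gives
$$\Gamma(x)\ge\sum_{k\ge J}\gamma_k\langle c_k,w_kc_k-x_k\rangle\ge E_J/4.\tag{8}$$
For infeasible $x$, the gap is infinite.

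**Part (c): a truncated interaction.** Let $N_k\triangleq\lfloor N(1-1/u_k)\rfloor+1$. Then $N(1-1/u_k)<N_k\le N$ and $N-N_k+1\ge N/u_k$. Fix a deterministic algorithm making fewer than $N_1+\dots+N_J$ queries. Including its output, it generates at most $KN$ points.

Run it in phases $1,2,\dots$. In phase $k$, answer each query using only the first $k$ terms of (7). End the phase as soon as $N_k$ distinct indices have been queried in it. The output is then generated in a phase no later than $J$.

Call a point generated in phase $k$ *lucky* if $\chi_l>0$ there for some $l\ge k$. Wherever $\chi_l$ vanishes, so does its gradient. If no point is lucky, the truncated and true interactions therefore coincide, and the output has gap at least $E_J/4$ by (8).

**Part (d): deterministic algorithms.** We choose the data during the interaction, in the manner of Woodworth & Srebro (2016). In phase $k$, set $g_{k,i}=0$ for the first $N_k-1$ distinct indices queried. When the next new index is queried, choose $c_k$ so that $\chi_k$ vanishes at all points generated so far, including the current one. This is possible because each point excludes at most one element of $\mathcal C$.

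Give each of the remaining indices the vector $Nc_k/(N-N_k+1)$, whose norm is at most $u_k$. After the output, complete the unfinished levels in the same way. The data are valid and no point is lucky, so the algorithm fails.

**Part (e): randomized algorithms.** Draw the levels independently as in Lemma A.3, with $\tau^2=16Nu_k/m$ at level $k$. By Gaussian concentration, each noise vector has norm at most $8\sqrt{Nu_k}$ except with probability $e^{-m/2}$. So the data are valid except with probability $KNe^{-m/2}$.

Fix the algorithm's random seed, a level $l$, and the data of all other levels. A point generated in a phase no later than $l$ depends on at most $j=N_l-1$ shares of level $l$. If $\chi_l>0$ at that point, then $c_l$ is the element of $\mathcal C$ nearest to $x_l/w_l$. Since $jN/(N-j)\le Nu_l$, Lemma A.3 bounds the probability of this event by $e^{-m/16}e^{m/32}=e^{-m/32}$.

A union bound over levels and points shows that the data are valid and no point is lucky with probability at least $1-2K^2Ne^{-m/32}\ge\frac12$. Hence the algorithm fails with probability at least $\frac12$ on some valid instance.

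In both models, $\mathcal Q(\epsilon)\ge N_1+\dots+N_J$. ∎

### B.5 Proof of Theorem 3.5

**Part (a): equal levels.** Take
$$K=\max\Big\{1,\Big\lfloor\frac{\kappa}{16Aa}\Big\rfloor\Big\},\quad u_k=2,\quad\gamma_k=2\mu\Delta^\theta,\quad w_k=\frac{\Delta}{2K\gamma_k}.$$
The conditions (4) hold, and the last one is empty if $K=1$. With $J=\lceil K/2\rceil$, we have $E_J\ge\Delta/4$. Lemma 3.4 gives $\mathcal Q(\epsilon)/N\ge K/4\ge c(1+\kappa/a)$. This argument includes $\theta=0$.

**Part (b): shrinking levels.** Let $\theta>0$, and define
$$z_k\triangleq\frac{\kappa(\delta_k)}{32Aa2^k},\qquad\delta_{k+1}\triangleq z_k^{1/\theta}\delta_k,$$
where $\delta_1\le\Delta$ is chosen so that $z_1=\min\{\frac12,\kappa/(64Aa)\}$. By (5), $z_{k+1}=z_k^p/2$. In particular, $z_k\le\frac12$ and $\delta_{k+1}\le\delta_k/2$.

Let $K$ be the number of indices with $\delta_k>16\epsilon$. If $K\ge1$, take $J=K$ and
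$$u_k=2^k,\qquad\gamma_k=2\mu\delta_k^\theta,\qquad w_k=\delta_k^{1-\theta}/(8\mu).$$
Then $\delta_k/4\le E_k\le\delta_k/2$, which gives the first two conditions of (4) and $E_K/4>\epsilon$. The third condition holds with equality by the choice of $z_k$. Lemma 3.4 yields $\mathcal Q(\epsilon)\ge N(K-1)$, and this bound is trivial if $K=0$.

It remains to estimate $K$. The sequence $y_k\triangleq2^{-1/(p-1)}z_k$ satisfies $y_{k+1}=y_k^p$ and $\ln(1/y_1)\le C\Lambda$. Since $\delta_{K+1}\le16\epsilon$, we have $y_{K+1}\le\min\{\frac12,\kappa(\epsilon)/a\}$. Therefore
$$C\Lambda p^K\ge\ln(1/y_{K+1})\ge\Lambda_\epsilon/3,$$
which gives $K\ge R_a-C$. ∎

## C Proofs for Section 4

### C.1 Proof of Theorem 4.1

Let $r_t\triangleq\|x^t-x^*\|$ and $M_t\triangleq\max\{r_t,r_{t-1}\}$.

**Parts (a) and (b).** Proximal optimality gives $\|\partial F(x^{t+1})\|\le(L+\bar v)\|x^{t+1}-y^t\|$. Together with (2) and Lemma A.1, this yields $r_{t+1}\le C\|x^{t+1}-y^t\|^p$.

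Since $\|x^{t+1}-y^t\|\to0$, we have $r_t\to0$, and $r_{t+1}\le\frac12\|x^{t+1}-y^t\|$ for large $t$. The triangle inequality then gives $\|x^{t+1}-y^t\|\le2\|y^t-x^*\|$, so
$$r_{t+1}\le C\|y^t-x^*\|^p.$$
Without extrapolation, this reads $r_{t+1}\le Cr_t^p$. With extrapolation, $\|y^t-x^*\|\le3M_t$, so eventually $M_{t+1}\le M_t$ and $M_{t+2}\le CM_t^p$. Iterating proves both claims.

**Part (c).** We have $|x^{t+1}|\le|y^t|\le3$. Moreover, either $|x^{t+1}|=1$ or $|y^t|=|x^{t+1}|+|x^{t+1}|^{1/p}/v^t$. In both cases, $|y^t|\le C|x^{t+1}|^{1/p}$. Solving the extrapolation formula for the older iterate gives
$$|x^t|\le\frac{2|y^t|+|y^{t+1}|}{\underline\sigma},\qquad|x^{t-1}|\le\frac{2|x^t|+|y^t|}{\underline\sigma}.$$
Hence $M_t\le CM_{t+2}^{1/p}$. Since $M_0,M_1>0$, the claim follows. ∎

### C.2 Proof of Theorem 4.2

**Part (a): the regularizer.** Let $B\triangleq\max\{1,\sup|\rho''|\}$, with $\rho$ acting on $\mathbb R$. Define $\gamma_1=\frac12$ and
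$$\eta_k\triangleq4^{-k}\gamma_k,\qquad w_k\triangleq\frac{(\eta_k/4)^p}{2p},\qquad\gamma_{k+1}\triangleq\frac{w_k}{8BN^22^k}.$$
Then
$$\textstyle\sum_{j>k}\gamma_j\le w_k\le\eta_k/2.\tag{9}$$
Also, $\ln(1/\gamma_{k+1})=p\ln(1/\gamma_k)+\mathcal O(k)$ for fixed $N$. Since $\sum_kkp^{-k}<\infty$, this gives $w_k\ge\exp(-Cp^k)$.

Let $\mathcal C_k\triangleq4^{-k}\{0,1,\dots,4^k-1\}$, and define
$$\mathcal K\triangleq\Big\{\sum_k\gamma_kc_k:c_k\in\mathcal C_k\Big\}\subset[0,1],\qquad\phi(s)\triangleq\int_0^s\operatorname{dist}(y,\mathcal K)^{p-1}dy\quad(0\le s\le1).$$
Functions of this kind are familiar from examples on the sharpness of the Morse–Sard theorem.

By (9), the sums in $\mathcal K$ increase strictly in the lexicographic order of $(c_k)$. For fixed $c_1,\dots,c_{k-1}$, the sums belonging to consecutive values of $c_k$ are separated by an open interval of length $\eta_k/2$ that misses $\mathcal K$. Across this interval, $\phi$ increases by at least $2(\eta_k/4)^p/p=4w_k$.

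In particular, the compact set $\mathcal K$ contains no interval, so $\phi$ is strictly increasing. It is also $1$-Lipschitz. Hence
$$h(x)\triangleq\int_0^x\phi^{-1}(y)\,dy-\frac{x^2}4\quad\text{on }[0,\phi(1)],$$
extended by $+\infty$, is convex.

**Part (b): the components.** Draw $c_k\in\mathcal C_k$ and its shares $g_{k,i}$ as in Lemma A.3, with $\tau=N$, independently over $k$. Put
$$s^*\triangleq\sum_k\gamma_kc_k,\qquad x^*\triangleq\phi(s^*),\qquad z_k\triangleq\phi\Big(\sum_{j\le k}\gamma_jc_j\Big).$$
By (9), $|x^*-z_k|\le w_k$. Given $c_1,\dots,c_{k-1}$, the possible values of $z_k$ are at least $4w_k$ apart.

Let $\Psi_0(x)\triangleq x$ and $\Psi_k(x)\triangleq w_k\rho((x-z_k)/w_k)$, and define
$$f_i(x)\triangleq\frac{x^2}4-\sum_{k\ge1}\gamma_kg_{k,i}\Psi_{k-1}(x).\tag{10}$$
Since $\mathbb E|g_{k,i}|\le2N$, the variable $Y\triangleq\sum_i\sum_{k\ge1}B\gamma_{k+1}|g_{k+1,i}|/w_k$ has mean at most $\frac14$. The series therefore converge almost surely in $C^2$ on bounded sets, with second derivatives bounded by $Y$.

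Our distribution is this law conditioned on $Y\le\frac12$, an event of probability at least $\frac12$. On this event, $0\le f_i''\le1$.

**Part (c): the KL inequality.** Let $\Pi\triangleq\sum_k\gamma_kc_k\Psi_{k-1}$. Then $|\Pi''|\le\frac12$, and $\Pi'(x^*)=s^*$ because every $\Psi_k'(x^*)=1$. On the domain,
$$F'(x)=\big(\phi^{-1}(x)-s^*\big)-\big(\Pi'(x)-\Pi'(x^*)\big).$$
Since $s^*\in\mathcal K$, we have $|\phi(s)-\phi(s^*)|\le|s-s^*|^p$. As $|x-x^*|\le1$, it follows that $F'(x)$ has the sign of $x-x^*$ and magnitude at least $\frac12|x-x^*|^{1/p}$.

Thus $x^*$ is the unique minimizer, and $|x-x^*|\le(2\|\partial F(x)\|)^p$ on the whole domain, including its endpoints. By convexity,
$$\Gamma(x)\le\|\partial F(x)\|\,|x-x^*|\le(2\|\partial F(x)\|)^{p+1}.$$
Since $\theta=1/(p+1)$, this is (2) with $\mu=\frac12$.

**Part (d): the lower bound.** We use the unconditioned law, since almost sure statements survive the conditioning.

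Fix $k_0\ge1$. Assign the estimate and the query produced after $t$ answers to phase $k=k_0+\lfloor t/N\rfloor$. Answer that query with the series in (10) truncated after $k$ terms. Call a point $x$ of phase $k$ *lucky* if $|x-z_l|<2w_l$ for some $l\ge k$.

There are at most $2Nl$ points in phases up to $l$. Given the seed and the other levels, each depends on at most $N-1$ shares of level $l$. A point within $2w_l$ of $z_l$ identifies $c_l$, so Lemma A.3 bounds the probability of this event by $\sqrt e\,2^{-l}$. The probability that any point is lucky is therefore at most
$$\textstyle\sum_{l\ge k_0}4Nl\,2^{-l}.$$

If no point is lucky, all omitted terms and their derivatives vanish at the queries. The truncated interaction is then the true one, and for every $t$ and its phase $k$,
$$|\hat x^t-x^*|\ge|\hat x^t-z_k|-w_k\ge w_k\ge\exp\big(-Cp^{k_0}p^{t/N}\big).$$
The exceptional probability tends to zero as $k_0\to\infty$. So almost surely the true interaction satisfies this bound for some finite $k_0$. ∎

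### C.3 Proof of Theorem 4.3

We use the stratification theorem for semi-algebraic functions (van den Dries & Miller, 1996). It partitions $\operatorname{dom}h$ into finitely many connected embedded $C^2$ manifolds, on each of which $h$ is $C^2$. Moreover, if a stratum $M$ meets the closure of another stratum $M'$, then $\dim M<\dim M'$. Let $Z$ contain one point from each stratum.

Among the strata that meet $X^*$, let $M$ have the largest dimension, and take any $z\in M\cap X^*$. No other stratum meeting $X^*$ has $z$ in its closure. Hence all minimizers near $z$ lie in $M$.

Let $x\in M$ be close to $z$, and let $z'$ be a minimizer nearest to $x$. Then $z'$ is also close to $z$, so $z'\in M$. In a chart around $z$, the restriction of $F$ to $M$ has a Lipschitz gradient, which vanishes at $z'$. So $\Gamma(x)\le C\|x-z'\|^2$, and Lemma A.1 gives
$$\|x-z'\|\le C'\|x-z'\|^{2(1-\theta)}.$$
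Because $2(1-\theta)>1$, this forces $x=z'$ once $x$ is close enough to $z$.

Thus $M\cap X^*$ is open in $M$. It is also closed in $M$ and nonempty. Since $M$ is connected, $M\subset X^*$, and so $Z$ contains a minimizer. ∎
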